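# The Memory–Sample Tradeoff of Hypothesis Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hypothesis selection we are given $n$ probability distributions and a stream of examples from an unknown one, and we must choose a candidate that is almost the closest in total variation. Aliakbarpour, Bun and Smith showed that, at constant accuracy, $b$ bits of memory and $s$ examples suffice with $bs=O(n\log n)$, against a lower bound of $\Omega(n)$. We close this gap and also determine the dependence on the additive error $\epsilon$. For every $b$ above a constant times $\log(n/\epsilon)$, the necessary and sufficient number of examples is
$$\Theta\Big(\frac{1}{\epsilon^2}\Big(\log n+\frac{n\log(1/\epsilon)}{b}\Big)\Big).$$
Once the memory is polylogarithmic, we attain this bound with the best possible approximation factor, 3, without any knowledge of how good the best candidate is. The algorithms decide on-line how many examples each candidate receives.

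## 1 Introduction and Motivation

Data often arrive in quantities too large to store. A learning algorithm must then extract what it needs from each example as it passes, and with less memory it needs more examples. We study this exchange for one of the basic problems of statistical learning.

We are given distributions $H_1,\dots,H_n$, called hypotheses, and independent examples from an unknown distribution $P$. Let $d$ denote total variation distance, and let $\theta=\min_i d(H_i,P)$. An algorithm *selects with factor $\alpha$* if, with probability at least $9/10$, it outputs an index $i$ with
$$d(H_i,P)\le\alpha\theta+\epsilon .$$
With unrestricted memory, $O(\log n/\epsilon^2)$ examples suffice for $\alpha=3$ [DL01, MS08]. No smaller factor is possible with a sample size independent of the domain [BKM19]. Factor 3 can also be reached in nearly linear time [ABS24, AACS25].

The work closest to ours is that of Aliakbarpour, Bun and Smith [ABS23], who posed the problem with $b$ bits of memory. For constant $\alpha$ and $\epsilon$, and for $b$ roughly between $\log n$ and $n$, their algorithm uses $s$ examples with $bs=O(n\log n)$. The best lower bound we know is $bs=\Omega(n/\epsilon^2)$, from Shamir's hide-and-seek problem [Sha14]. This leaves a factor $\log n$ undecided, as well as the exact dependence on $\epsilon$.

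The natural approach is to load as many hypotheses as fit, compare them on a batch of examples, and keep the winner. It meets two difficulties. First, a union bound fixes the batch size at order $\log n/\epsilon^2$, and the name of each hypothesis takes $\log n$ bits. To reach $bs=O(n)$ we can pay neither logarithm. Second, the best hypothesis may lose to a slightly worse one, so each stage of elimination can triple the factor.

Domingo, Gavaldà and Watanabe [DGW98] met the waste of batch sampling when selecting an accurate classifier. They keep one counter per hypothesis and let the counters decide how long sampling goes on. Their second algorithm also shrinks its tolerance gradually, and so needs no prior bound on the best accuracy. They consider neither memory nor the selection of distributions.

Like them, we allot examples on-line, but to each hypothesis separately. A hypothesis receives further examples only while its counters keep it in the race, so a typical one occupies $O(1)$ counters for $O(1/\epsilon^2)$ examples. To keep factor 3, we use the race only to find hypotheses that object to a tentative answer. The result is the following.

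**Theorem 1.1.** There is a constant $c_0$ for which the following holds. Let $n\ge4$, $0<\epsilon\le1/8$ and $b\ge c_0\log(n/\epsilon)$, and put
$$s^*=\frac1{\epsilon^2}\Big(\log n+\frac{n\log(1/\epsilon)}b\Big).$$

1. If $b\ge c_0\log^{10}n\,\log(1/\epsilon)$, one can select with factor 3 using $b$ bits and $O(s^*)$ examples.
2. For all $b\ge c_0\log(n/\epsilon)$, one can select with factor 80 using $b$ bits and $O(s^*)$ examples.
3. For any factor $\alpha$, selection with $b$ bits requires $\Omega(s^*)$ examples, even if $\theta=0$ is promised.

Several ingredients come from earlier work. Tournaments with growing groups or growing precision appear in [Val75, FRPU94, AW20]. Elimination by quantiles is adapted from [ABS24, AACS25], and solving a sample and then collecting the violators is Clarkson's method [Cla95]. For very small memory we use the random ladder of [ABS23], a sampling argument as in [GKK+20], and Lepski's method [Lep90]. The lower bound combines Shamir's argument with the information measure that Braverman, Garg and Woodruff [BGW20] introduced to show that computing a majority needs logarithmic memory.

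Section 2 fixes the model. Section 3 presents and analyzes the algorithms, and Section 4 proves that their sample size is optimal.

## 2 Preliminaries

We identify hypotheses with their indices. Put $D_i=d(H_i,P)$, fix $i_*$ with $D_{i_*}=\theta$, and let $L=\lceil\log_2n\rceil$. Let $S_{ij}$ be the set where the density of $H_i$ exceeds that of $H_j$.

We use the comparison model of [ABS23]. The algorithm reads each example $x$ once, and while reading it may ask whether $x\in S_{ij}$. It may look up $H_i(S_{ij})$ and $H_j(S_{ij})$, whose difference is $d(H_i,H_j)$. Such numbers may be compared with thresholds, but only rounded values are stored. All storage counts toward $b$, including random seeds and scratch space.

Define the *charge* of $j$ against $i$ by
$$w(j,i)=H_i(S_{ij})-P(S_{ij}).$$
We have $d(H_i,H_j)=w(j,i)+P(S_{ij})-H_j(S_{ij})\le w(j,i)+D_j$. Together with the triangle inequality, this gives
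$$D_i-2D_j\ \le\ w(j,i)\ \le\ D_i.\tag{1}$$

We use two tail bounds.

**Theorem 2.1.** Let $Z$ be a sum of $N$ random variables with values in $[0,1]$, and let $z=\mathrm E Z$.

- (Hoeffding) If they are independent, each of $\Pr\{Z\ge z+aN\}$ and $\Pr\{Z\le z-aN\}$ is at most $e^{-2a^2N}$.
- ([BR94]) If they are $\kappa$-wise independent, with $\kappa\ge4$ even, then $\Pr\{|Z-z|\ge a\}\le8\big((\kappa z+\kappa^2)/a^2\big)^{\kappa/2}$.

Given a tolerance $\tau\le1/8$, a *round* consists of $\lceil4/\tau^2\rceil$ examples. By counting the examples in $S_{ij}$ during $r$ rounds, and rounding with error at most $\tau/2$, we obtain an estimate $\hat w(j,i)$. It takes $O(\log(r/\tau))$ bits. It is *accurate*, that is, within $\tau$ of $w(j,i)$, except with probability $2e^{-2r}$.

*Batch Selection* estimates all charges at once and applies the *min–max rule*: choose the $i$ that minimizes $\max_j\hat w(j,i)$.

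**Theorem 2.2.** With $n^2$ counters and $O(L)$ rounds, Batch Selection yields $D_i\le3\theta+2\tau$ with probability at least $9/10$.

**Proof.** If all estimates are accurate, (1) gives $D_i\le\hat w(i_*,i)+\tau+2\theta\le\max_j\hat w(j,i_*)+\tau+2\theta\le3\theta+2\tau$. ∎

**Remark.** This covers bounded $n$, so in Section 3 we assume that $n$ exceeds a large absolute constant. By repeating hypotheses, we also assume there that $n$ is prime. A random polynomial of degree less than $\kappa$ over $\mathbb F_n$ then describes up to $n$ uniform, $\kappa$-wise independent indices in $\kappa L$ bits.

## 3 Bounded-Memory Selection Algorithms and Their Analysis

Throughout this section $k\le n$ is a power of two, which measures the number of counters available. We aim at $O(k\log(1/\epsilon)+L)$ bits and $O((n/k+L)/\epsilon^2)$ examples. Parts 1 and 2 of Theorem 1.1 follow by taking $k$ as large as $b$ allows.

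### 3.1 Tournaments with Growing Precision

Both algorithms use the same subroutine. Its input is a sequence of $M\le n$ positions, each holding an index that can be recomputed from a stored seed or list. The sequence is divided into *blocks* of length $m$, where $m\ge2$ is a power of two.

Put $e_0=0$ and, until $e_\ell=\log_2m$, define
$$e_\ell=\min\{\log_2m,\ e_{\ell-1}+1+\lfloor e_{\ell-1}/8\rfloor\},\qquad m_\ell=2^{e_\ell},\qquad g_\ell=\frac{m_\ell}{m_{\ell-1}},\qquad r_\ell=Ke_\ell .$$
Here $K$ is a large constant, fixed in Section 3.2. Note that $g_\ell\le2m_\ell^{1/8}$, $\sum_\ell m_\ell\le2m$ and $\sum_\ell e_\ell=O(\log m)$.

At level 0 every position is a winner. At level $\ell\ge1$, each aligned interval of $m_\ell$ positions holds a *match* among the winners of its $g_\ell$ subintervals. A match uses $O(m_\ell^{1/4})$ estimates of $r_\ell$ rounds each, taken after its entrants are known. We require that it can process these estimates one by one with $O(\log(m_\ell/\tau))$ bits. The min–max rule among the entrants is such a match.

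**Lemma 3.1.** The winners of all blocks can be found in $O(M/k+\log m)$ rounds, using $O(k\log(1/\tau)+m^{1/4}+L)$ bits besides the input and output.

**Proof.** Play level $\ell$ in batches of $k_\ell=\max\{1,k/2^{\lfloor e_\ell/2\rfloor}\}$ consecutive matches. The numbers $k_\ell m_\ell$ are nondecreasing powers of two, so the intervals covered by the batches are nested. We process them depth first. A single pointer of $O(L)$ bits then identifies the current interval at every level.

An entrant at level $\ell$ is stored as its offset within its subinterval, which takes $e_{\ell-1}$ bits. All waiting entrants therefore take at most $\sum_\ell k_\ell g_\ell e_\ell=O(k+m^{1/4})$ bits.

If $m_\ell\le k^2$, all estimates of a batch use the same examples. Since $km_\ell^{-1/2}\le k_\ell\le2km_\ell^{-1/2}$, the counters take
$$O\big(km_\ell^{-1/4}\log(r_\ell/\tau)\big)=O(k\log(1/\tau))$$
bits, and the level takes at most $(M/k)m_\ell^{-1/2}r_\ell+r_\ell$ rounds.

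If $m_\ell>k^2$, we take the estimates one at a time. The level then takes $O(Mm_\ell^{-3/4}r_\ell)=O((M/k)m_\ell^{-1/4}r_\ell)$ rounds.

Only one batch holds counters at any moment, and $\sum_\ell m_\ell^{-1/4}r_\ell=O(1)$. Both bounds follow. ∎

### 3.2 Committee Selection Algorithm

Here we assume $k\ge L^{10}$. Set
$$\tau=\epsilon/6,\qquad\beta=1/100,\qquad c=10^5L,\qquad R_0=\lceil(2/\beta)\ln(4n)\rceil .$$

A *proposal* consists of a list $C$ of $c$ indices (the committee), a threshold $t$, and indices $f_1,\dots,f_R$ with $1\le R\le R_0$ (the filters). The committee is the tentative answer. A hypothesis can object to it either by having large charges against many members, or by having only small charges from the filters. Accordingly, define
$$A=\{j:\ w(j,o)>t+\tau\text{ for at least }\beta c\text{ members }o\text{ of }C\},$$
$$B_r=\{j:\ w(f_u,j)<t-\tau\text{ for all }u\le\min(r,R)\}.$$

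The proposal *fits* a list $J$ if no entry of $J$ lies in $A$ and, for every $r\ge1$, at most $e^{-\beta r/2}|J|$ entries lie in $B_r$. Letting $r$ grow shows that no entry then lies in $B_R$. The proposal is *bad* if more than $3\beta c$ members $o$ have $D_o>3\theta+6\tau$.

A *test of strength $r$* on $j$ draws $r$ members $o$ of $C$ independently and uniformly. Using $r$ rounds, it estimates their charges $w(j,o)$, and also $w(f_u,j)$ for $u\le\min(r,R)$. We say that $j$ *objects* if

- $\hat w(j,o)>t+2\tau$ for at least $2\beta r$ of the drawn members, or
- $\hat w(f_u,j)<t-2\tau$ for all $u\le\min(r,R)$.

An *objection match* at level $\ell$ tests each entrant with strength $r_\ell$. The first entrant that objects wins, and if none objects, the first entrant wins. All matches of a batch share the drawn members.

Put $\rho(r)=4re^{-2r}+e^{-2\beta^2r}$. We fix $K$ so large that $KL\ge R_0$, $\rho(KL)\le n^{-2}$, and
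$$\sum_{\ell\ge1}m_\ell\big(6e^{-\beta r_\ell/2}+\rho(r_\ell)\big)\le\frac14.\tag{2}$$
An absolute constant suffices, because the $e_\ell$ are distinct positive integers.

The algorithm keeps lists $V_0,\dots,V_p$, called *pools*, of which $V_0$ is implicit. Its parameters are the even number $\kappa=O(L^2)$ of Lemma 3.5 and the following.

| Case | $p$ | $N$ | $m$ (a power of two) |
|---|---|---|---|
| I: $k\le n^{0.9}$ | 1 | $\lceil n/L^6\rceil$ | $kL\le m<2kL$ |
| II: $k>n^{0.9}$ | 2 | $\lceil n^{0.4}\rceil$ | $n^{1/3}\le m<2n^{1/3}$ |

In both cases $m\le N/(512\kappa)$.

> **Committee Selection**
> 1. Let $V_0=(1,\dots,n)$ and let $V_p$ be empty. In Case II, let $V_1$ consist of any $m$ indices.
> 2. Draw $T$ uniformly from $\{1,\dots,1000\}$, and repeat the following $T$ times.
>    - (a) Let $J$ consist of $V_p$ and of $N$ uniform, $\kappa$-wise independent draws from each $V_a$ with $a<p$.
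>    - (b) Compute a proposal by $\mathrm{Fit}(J)$.
>    - (c) For each $a<p$, fill $\lfloor|V_a|/m\rfloor$ blocks with uniform, pairwise independent draws from $V_a$. Run the tournament with objection matches.
>    - (d) Append the block winners from $V_a$ to $V_{a+1}$. In Case I, append only those that are new and that object in a further test of strength $KL$.
> 3. Output a uniformly random member of the last committee.

> **Fit$(J)$**
>
> Set $t=\infty$. For $r=1,2,\dots$ do the following.
> 1. Scan $J$. Let $U_r$ be the entries $i$ with $\hat w(f_u,i)<t-2r\eta$ for all $u<r$. By reservoir sampling, draw a list $C_r$ of $c$ independent uniform entries of $U_r$.
> 2. If $U_r$ is empty, return $(C,t,f_1,\dots,f_{r-1})$.
> 3. Scan $J$ again. For each entry $j$, find the $\beta c$-th largest of the values $\hat w(j,o)$, $o\in C_r$. Let $t_r$ be the maximum of these numbers, attained at $j=f_r$.
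> 4. If $t_r<t$, set $t=t_r$ and $C=C_r$.

In Case I, we take $\eta=\tau/(2R_0+3)$, and each scan makes new estimates, each within $\eta$ except with probability $n^{-3}$. In Case II, we take $\eta=0$. All charges within $J$ are then estimated once, each within $\tau$ except with probability $n^{-3}$, and the scans read this table.

The algorithm aborts if Fit needs more than $R_0$ filters. In Case I it also aborts if an iteration appends more than $64\kappa n/N$ indices. Hence $|V_1|=O(L^8)$ in Case I, while $|V_1|=O(n^{2/3})$ and $|V_2|=O(n^{1/3})$ in Case II. In particular, $|J|\le3N$.

We start with reliability.

**Theorem 3.2.** With probability at least $9/10$, Committee Selection outputs $i$ with $D_i\le3\theta+\epsilon$.

**Proof.** Imagine that all 1000 iterations are run. Call an iteration *sound* if its proposal fits $J$ and satisfies inequality (3) below for each pool $V_a$ with $a<p$. By Lemmas 3.4 and 3.5, all iterations are sound with probability $1-o(1)$.

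In Case I, Lemma 3.3 shows that, with probability $1-o(1)$, only indices in $A\cup B_R$ are appended. Letting $r$ grow in (3) shows that there are at most $64\kappa n/N$ of these. So an abort has probability $o(1)$.

Let the *rank* be the largest $a$ with $i_*\in V_a$. Suppose that an iteration is sound and its proposal is bad. By Lemma 3.3, $i_*\in A\cup B_R$. Thus $i_*\notin J$, and the rank is less than $p$. By Lemma 3.6, the rank now rises with conditional probability at least $1/12-n^{-2}\ge1/13$.

The rank rises at most twice, so the expected number of sound iterations with a bad proposal is at most 26. Since $T$ is uniform, the error probability is at most $26/1000+3\beta+o(1)<1/10$. ∎

**Lemma 3.3.** In a test of strength $r$, an index outside $A\cup B_r$ objects with probability at most $\rho(r)$. If the proposal is bad, then $i_*\in A\cup B_R$, and $i_*$ objects with probability at least $1-\rho(r)$.

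**Proof.** The test makes at most $2r$ estimates, and all are accurate except with probability $4re^{-2r}$. We bound the ways in which it can err with accurate estimates.

Let $j\notin A\cup B_r$. Some tested filter has $w(f_u,j)\ge t-\tau$, so the second condition for objecting fails. The first requires $2\beta r$ drawn members with $w(j,o)>t+\tau$. Such members form less than a fraction $\beta$ of $C$, so this has probability at most $e^{-2\beta^2r}$.

Now let the proposal be bad. If $t>\theta+3\tau$, then (1) gives $w(f_u,i_*)<t-3\tau$ for all $u$. Hence $i_*\in B_R$ and $i_*$ objects. If $t\le\theta+3\tau$, then (1) gives $w(i_*,o)>\theta+6\tau\ge t+3\tau$ for more than $3\beta c$ members. Hence $i_*\in A$. At least $2\beta r$ of these members are drawn, except with probability $e^{-2\beta^2r}$, and then $i_*$ objects. ∎

**Lemma 3.4.** With probability $1-o(1)$, $\mathrm{Fit}(J)$ returns a proposal that fits $J$.

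**Proof.** With probability $1-o(1)$, all estimates have the stated accuracy. Let $\tilde w$ denote $w$ in Case I and the table in Case II. In both cases the values read by Fit are within $\eta$ of $\tilde w$. Let $t^{(r)}$ be the value of $t$ at the start of step $r$; these values do not increase.

If $i\in U_{r+1}$, then $\tilde w(f_u,i)<t^{(r+1)}-(2r+1)\eta$ for all $u\le r$. It follows that $i\in U_r$ and that $\tilde w(f_r,i)<t_r-\eta$.

By the choice of $f_r$, at least a fraction $\beta$ of the members $o$ of $C_r$ satisfy $\tilde w(f_r,o)\ge t_r-\eta$. There are at most $n(n+1)$ sets of the form $\{i:\tilde w(f,i)\ge y\}$. For each, the fraction of $C_r$ in it exceeds the fraction of $U_r$ in it by more than $\beta/2$ with probability at most $e^{-\beta^2c/2}\le n^{-5}$. So with probability $1-o(1)$, every step satisfies $|U_{r+1}|\le(1-\beta/2)|U_r|$. Therefore
$$|U_{r+1}|\le e^{-\beta r/2}|J|,$$
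and Fit stops with $R\le R_0$.

Let $t$ be the final threshold, and let $r\le R$. Consider an entry of $J$ in $B_r$. Its estimates in the first scan of step $r+1$ are below $t-\tau+\eta$ in Case I and below $t$ in Case II. Either bound is at most $t^{(r+1)}-2(r+1)\eta$, so the entry lies in $U_{r+1}$. This gives the required bound on $B_r$, also for $r>R$, because $U_{R+1}$ is empty.

Finally, consider the step that produced $C$, where $t_r=t$. An entry of $J$ in $A$ would have had $\beta c$ estimates above $t$ in that step, contrary to the definition of $t_r$. ∎

**Lemma 3.5.** There is an even $\kappa=O(L^2)$ with the following property. Let $\mu$ be the uniform distribution on the entries of $V_a$, where $a<p$. With probability $1-o(1)$, every proposal that fits $J$ satisfies
$$\mu(A\cup B_r)\le6e^{-\beta r/2}+64\kappa/N\qquad\text{for all }r\ge1.\tag{3}$$

**Proof.** For a fixed committee or a fixed list of filters, varying $t$ gives at most $n+1$ different sets. So only $2^{O(L^2)}$ sets can occur as $A$ or $B_r$.

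Let $W$ be one of them, with $N\mu(W)\ge32\kappa$. By Theorem 2.1, fewer than $N\mu(W)/2$ of the draws from $V_a$ land in $W$ with probability at most $8\cdot2^{-\kappa}$. Choose $\kappa$ large enough for a union bound. Then, with probability $1-o(1)$, every set $W$ in the family satisfies
$$N\mu(W)\le\max\{32\kappa,\ 2\cdot\#\{\text{entries of }J\text{ in }W\}\}.$$
Now apply the definition of fitting, together with $|J|\le3N$. ∎

**Lemma 3.6.** Suppose that $i_*\in V_a$, and that the proposal is bad and satisfies (3). Then $i_*$ wins a block of the tournament on $V_a$ with probability at least $1/12$.

**Proof.** Fix an entry of $V_a$ equal to $i_*$, and condition on a given position receiving this entry. Every other position is still distributed according to $\mu$.

Our position can lose at level $\ell$ in only two ways. Either another position in its interval holds an index in $A\cup B_{r_\ell}$, or one of the $g_\ell\le m_\ell$ tests errs in the sense of Lemma 3.3. By (2) and (3), the probability that it ever loses is at most
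$$\sum_\ell m_\ell\big(\mu(A\cup B_{r_\ell})+\rho(r_\ell)\big)\le\frac14+\frac{128\kappa m}N\le\frac12 .$$

Let $\lambda\in[1/2,1]$ be the number of positions divided by $|V_a|$. Let $Z$ count the positions that receive our entry and win their block. We have shown that $\mathrm EZ\ge\lambda/2$. Also, $Z$ is at most the number of positions receiving the entry, so pairwise independence gives $\mathrm EZ^2\le\lambda+\lambda^2$. Hence
$$\Pr\{Z>0\}\ge\frac{(\mathrm EZ)^2}{\mathrm EZ^2}\ge\frac{\lambda}{4(1+\lambda)}\ge\frac1{12}.\qquad∎$$

We turn to complexity.

**Theorem 3.7.** Committee Selection uses $O(k\log(1/\epsilon))$ bits and $O((n/k+L)/\epsilon^2)$ examples.

**Proof.** It suffices to bound one iteration. The seeds, the proposal and the drawn members take $O(L^3+\log(1/\tau))$ bits.

*Case I.* The pool $V_1$ takes $O(L^9)$ bits, and the rest of $J$ is given by its seed. Fit makes $O(L)$ scans and never stores $U_r$. In a scan, each entry needs $O(L)$ counters of $O(L\log(1/\tau))$ bits, so we can treat $\lfloor k/L^2\rfloor$ entries at once. Each such group needs $O(L/\eta^2)$ examples, which is $O(L^3)$ rounds. Thus Fit takes
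$$O\big(L\cdot(NL^2/k)\cdot L^3\big)=O(n/k)$$
rounds.

We play the blocks one after another, testing each winner immediately. By Lemma 3.1, each block stays within the memory bound and takes $O(L)$ rounds. There are at most $n/(kL)$ blocks.

*Case II.* The table has $O(n^{0.8})$ counters and takes $O(L)$ rounds. The pools $V_1,V_2$ and all draws from $V_1$ are stored explicitly, in $O(n^{2/3}L)$ bits; these draws may therefore be fully independent. For each pool we apply Lemma 3.1 to all its blocks together, which takes $O(n/k+L)$ rounds. ∎

### 3.3 Ladder Selection Algorithm

It remains to treat $k<L^{10}$. We first suppose that a bound $\Gamma\ge\theta$ is supplied, and then remove this assumption. Let $m$ be the power of two with $kL\le m<2kL$. For large $n$ we have $2m^2\le n$.

> **Ladder$(\Gamma,\tau,\delta)$**
> 1. Let $o$ be any index, and let $T=\lceil8n/(m\delta)\rceil$.
> 2. Repeat the following step $T$ times.
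>    - (a) With probability $1/2$, let $j$ be a uniform index. Otherwise fill one block with uniform, pairwise independent indices, and let $j$ be its winner under min–max matches.
>    - (b) Estimate $w(j,o)$ with $\lceil\ln(4T/\delta)\rceil$ rounds. If the estimate exceeds $3\Gamma+3\tau$, set $o=j$.
> 3. Output the value that $o$ had at the start of a uniformly random step, chosen in advance.

**Theorem 3.8.** If $\Gamma\ge\theta$, then with probability at least $1-\delta$, Ladder outputs $o$ with $D_o\le9\Gamma+8\tau$. For every $\Gamma$, it uses $O(n/(k\delta^2))$ rounds and $O(k\log(1/\tau)+\log(n/\delta))$ bits.

**Proof.** Call $i$ *near* if $D_i\le3\Gamma+2\tau$, and *far* if $D_i>9\Gamma+8\tau$. We claim that each challenger $j$ is near with probability at least $m/(4n)$.

If near indices form a fraction at least $1/(4m)$, the uniform choice alone gives probability $1/(8m)\ge m/(4n)$. Otherwise, condition on a given position of the block holding $i_*$. With probability at least $3/4$, no other position holds a near index. For an opponent $i$ that is not near, (1) and accurate estimates give
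$$\hat w(i_*,i)>\Gamma+\tau\ge\max_{j'}\hat w(j',i_*),$$
so $i_*$ wins the match. By (2), the estimates involving our position are accurate at all levels, except with probability $1/4$. Summing over positions, $i_*$ wins the block with probability at least $m/(2n)$. This proves the claim.

All estimates in (b) are accurate except with probability $\delta/2$. When they are, (1) shows that a near $o$ is never replaced, and that a far $o$ is replaced by any near challenger.

Count the steps that begin with a far $o$, up to the first of them that has a near challenger. By the claim, their expected number is at most $4n/m$. With accurate estimates, no later step begins with a far $o$. So the error probability is at most $4n/(mT)+\delta/2\le\delta$.

By Lemma 3.1, a step takes $O(L+\log(1/\delta))$ rounds, and $m^{1/4}=O(k+L)$. The resource bounds follow. ∎

Without a bound on $\theta$, we shrink the tolerance until two consecutive answers disagree. Put
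$$E=\lceil\log_2(40/\epsilon)\rceil,\qquad\Gamma_v=2^{-v},\qquad\delta_v=\frac1{20(E-v+1)^2}.$$

> **Ladder Selection**
> 1. Let $o_0$ be any index.
> 2. For $v=1,\dots,E$, compute $o_v=\mathrm{Ladder}(\Gamma_v,\Gamma_v/8,\delta_v)$. If $d(H_{o_v},H_{o_{v-1}})>30\Gamma_v$, stop and output $o_{v-1}$.
> 3. Output $o_E$.

**Theorem 3.9.** Ladder Selection selects with factor 80, using $O(k\log(1/\epsilon)+L)$ bits and $O(n/(k\epsilon^2))$ examples.

**Proof.** Let $v^*$ be the largest $v\le E$ with $\Gamma_v\ge\theta$. Since $\sum_v\delta_v<1/10$, with probability at least $9/10$ we have $D_{o_v}\le10\Gamma_v$ for all $v\le v^*$. Then the algorithm does not stop at any $v\le v^*$. Its output $o$ therefore satisfies
$$D_o\le10\Gamma_{v^*}+\sum_{v>v^*}30\Gamma_v\le40\Gamma_{v^*}\le80\theta+\epsilon .$$
Only two answers are kept at a time. The number of examples is
$$O\Big(\frac nk\sum_{v\le E}4^v(E-v+1)^4\Big)=O\Big(\frac n{k\epsilon^2}\Big).\qquad∎$$

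## 4 Evaluation of the Algorithms

The three algorithms have the following worst-case bounds. None of them needs a bound on $\theta$.

- **Batch Selection.** Factor 3, with $n^2$ counters and $O(L/\epsilon^2)$ examples.
- **Committee Selection.** Factor 3, with $O(k\log(1/\epsilon))$ bits and $O((n/k+L)/\epsilon^2)$ examples. Condition: $k\ge L^{10}$.
- **Ladder Selection.** Factor 80, with $O(k\log(1/\epsilon)+L)$ bits and $O(n/(k\epsilon^2))$ examples. Condition: $k<L^{10}$.

Our evaluation is theoretical: we compare these bounds with what any algorithm can do.

### 4.1 Tightness of the Bounds

The lower bound holds in a stronger model. The algorithm sees each example entirely and computes without restriction. Its transitions may be randomized and may depend on time. The only constraint is that it carries one of $2^b$ states from each example to the next.

Let $\gamma=4\epsilon\le1/2$, and on $\{-1,1\}^n$ define
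$$H_i(x)=2^{-n}(1+\gamma x^i),$$
where $x^i$ is the $i$th coordinate. These distributions are at mutual distance $\gamma/2>\epsilon$. So when $P=H_i$, selection with any factor must output $i$.

If $x^i$ is read as the success or failure of the $i$th classifier on an example, this is also an instance of the problem of [DGW98]. The logarithm in the next theorem corresponds to the length of a counter.

**Theorem 4.1.** Let $n\ge4$. Suppose that an algorithm with $b$ bits and $s$ examples outputs $i$ with probability at least $9/10$ when $P=H_i$, for every $i$. Then
$$s\ge\frac{0.4\ln n}{\gamma^2}\qquad\text{and}\qquad bs\ge\frac{(n-1)\ln(1/\gamma)}{525\,\gamma^2}.$$

**Proof.** Let $H_0$ be the uniform distribution. Since $\mathrm{KL}(H_i\|H_0)\le\gamma^2$, the examples carry at most $s\gamma^2$ nats of information about a uniformly random $i$. Fano's inequality gives $s\gamma^2\ge0.9\ln n-\ln2\ge0.4\ln n$.

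In particular, $s\ge h$, where $h=\lfloor1/\gamma\rfloor$. Add idle steps so that the stream consists of at most $2s/h$ segments of length $h$. Let $\mathbb Q_i$ be the joint law of the states at the segment boundaries when $P=H_i$. These states form a Markov chain. By the chain rule and Lemma 4.2 below,
$$\sum_{i=1}^n\mathrm{KL}(\mathbb Q_0\|\mathbb Q_i)\le\frac{168\,\gamma^2bs}{\ln(1/\gamma)}.$$

Under $H_0$, at least $n-1$ indices are output with probability at most $1/2$. For each of them, Pinsker's inequality gives $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_i)\ge2(0.4)^2=0.32$. The second bound follows. ∎

**Lemma 4.2.** Fix the state at the start of a segment, and let $Q_i$ be the law of the state at its end when $P=H_i$. Then
$$\sum_{i=1}^n\mathrm{KL}(Q_0\|Q_i)\le\frac{84\,\gamma^2hb}{\ln(1/\gamma)}.$$

**Proof.** All expectations and mutual informations are taken under $H_0$. Let $X_1,\dots,X_h$ be the examples and $\sigma_1,\dots,\sigma_h$ the successive states. Let $\mathcal F_t$ denote all examples and states up to time $t$. For $t>h$, put $\sigma_t=\sigma_h$ and $\mathcal F_t=\mathcal F_h$.

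Fix $i$, and let $\Lambda_t=\prod_{u\le t}(1+\gamma X_u^i)$. Our choice of $h$ gives $1/4\le\Lambda_t\le e$ for $t\le h$. Define
$$Y=\frac{Q_i(\sigma_h)}{Q_0(\sigma_h)}-1=\mathrm E[\Lambda_h\mid\sigma_h]-1,\qquad\chi_i=\mathrm EY^2 .$$
We have $\mathrm EY=0$ and $1+Y\ge1/4$. Since $\ln(1+y)\ge y/(1+y)$,
$$\mathrm{KL}(Q_0\|Q_i)=\mathrm E[Y-\ln(1+Y)]\le\mathrm E\frac{Y^2}{1+Y}\le4\chi_i.\tag{4}$$

Let $G_t=\mathrm E[Y\mid\mathcal F_t]$. This is a martingale with $G_0=0$. Moreover, $G_t$ is a function of $\sigma_t$ alone, because the algorithm remembers nothing else.

Fix a lag $q\in\{1,\dots,h\}$, and put
$$\psi_{i,t,q}=\mathrm E[X_t^i\mid\mathcal F_{t-1},\sigma_{t+q-1}].$$
We use, in turn, the identity $\Lambda_h-1=\gamma\sum_t\Lambda_{t-1}X_t^i$, the fact that $\mathrm E[X_t^i\mid\mathcal F_{t-1}]=0$, and conditioning on $(\mathcal F_{t-1},\sigma_{t+q-1})$:
$$\begin{aligned}
\chi_i=\mathrm E[(\Lambda_h-1)Y]&=\gamma\sum_{t=1}^h\mathrm E[\Lambda_{t-1}X_t^i\,G_{t+q-1}]\\
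&=\gamma\sum_{t=1}^h\mathrm E[\Lambda_{t-1}X_t^i\,(G_{t+q-1}-G_{t-1})]\\
&=\gamma\sum_{t=1}^h\mathrm E[\Lambda_{t-1}\psi_{i,t,q}\,(G_{t+q-1}-G_{t-1})].
\end{aligned}$$

Martingale increments are orthogonal, and each occurs in at most $q$ of these differences. Hence $\sum_t\mathrm E(G_{t+q-1}-G_{t-1})^2\le q\chi_i$. The Cauchy–Schwarz inequality now gives
$$\frac{\chi_i}q\le e^2\gamma^2\sum_{t=1}^h\mathrm E\psi_{i,t,q}^2.\tag{5}$$

By Pinsker's inequality, $\mathrm E\psi_{i,t,q}^2\le2I(X_t^i;\sigma_{t+q-1}\mid\mathcal F_{t-1})$. The coordinates of $X_t$ are independent given $\mathcal F_{t-1}$, so
$$\sum_i\mathrm E\psi_{i,t,q}^2\le2I(X_t;\sigma_{t+q-1}\mid\mathcal F_{t-1}).$$
For each fixed $u$, the chain rule gives
$$\sum_{t\le\min(u,h)}I(X_t;\sigma_u\mid\mathcal F_{t-1})\le\sum_{t\le\min(u,h)}I(X_t,\sigma_t;\sigma_u\mid\mathcal F_{t-1})=I(\mathcal F_u;\sigma_u)\le b\ln2 .$$

Sum (5) over all $i$ and all lags $q$, and group the terms by $u=t+q-1$, which takes fewer than $2h$ values. We obtain
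$$\Big(\sum_{q=1}^h\frac1q\Big)\sum_i\chi_i\le4e^2(\ln2)\,\gamma^2hb\le21\gamma^2hb .$$
The harmonic sum is at least $\ln(h+1)\ge\ln(1/\gamma)$. Together with (4), this proves the lemma. ∎

Since $\ln(1/\gamma)\ge\frac13\ln(1/\epsilon)$ for $\epsilon\le1/8$, Theorem 4.1 proves part 3 of Theorem 1.1.

### 4.2 Comparison and Remaining Questions

The upper bound saves the factor $\log n$ in the tradeoff of [ABS23], and the lower bound gains a factor $\log(1/\epsilon)$ over [Sha14]. One consequence is that the unrestricted sample size $O(\log n/\epsilon^2)$ becomes attainable at $b=\Theta(n\log(1/\epsilon)/\log n)$. For constant $\epsilon$ and large $n$, this is less than one bit per hypothesis.

Committee Selection also makes few queries. It has $O(k)$ active counters at any time, so it makes $O(k)$ density comparisons per example. With $k=\Theta(n/\log n)$ it reaches factor 3 with $O(\log n/\epsilon^2)$ examples and $O(n/\epsilon^2)$ comparisons in total. The factor-3 bounds of [ABS24, AACS25] carry additional logarithmic factors.

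The tradeoff is thus determined for all $b\ge c_0\log(n/\epsilon)$, but the factor is not. Below polylogarithmic memory we prove only factor 80, or error $9\Gamma+\epsilon$ when a bound $\Gamma\ge\theta$ is supplied. We do not know whether factor 3 is possible there with the same sample size. We have also kept the confidence fixed at $9/10$, and we have not optimized the constants, which are large.
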